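# The Cost of Precision in Probabilistic Plan Recognition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Plan recognizers based on weighted model counting obtain the probability of a goal by summing over the hypotheses that explain the observations. Kabanza *et al.* proposed to save time by settling for lower and upper bounds on this probability. This paper determines how much can be saved in the worst case. We consider $n$ observations, a plan library with nonempty rules of bounded length and no left recursion, and an agent that chooses uniformly among at most $W$ pending actions, where $n\le W\le 2^{n^{1/3}}$. We compute a guaranteed interval of width $2^{-B}$ in time $(2+\min\{W,B/\log n\}/n)^{O(n)}$ times a polynomial in the library size. Under the Exponential Time Hypothesis, for regularly growing $W$ and $B$, a deterministic algorithm that is polynomial in the library size can improve only the constant in the exponent. For $W=n^2$, intervals of width $n^{-n}$ and of width $1/2$ thus both cost $2^{\Theta(n)}$, whereas exact probabilities cost $n^{\Theta(n)}$.

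## 1 Introduction

An agent that reacts to the goals of another rarely needs their exact probabilities. This matters for weighted model counting recognizers such as PHATT [Geib and Goldman, 2009] and YAPPR [Geib *et al.*, 2008], which handle interleaved plans by enumerating every hypothesis that explains the observations. DOPLAR [Kabanza *et al.*, 2013] generates only some of the hypotheses and returns an interval for each goal probability. Its experiments show large savings. They leave open whether bounds are inherently cheaper than exact values, and how quickly any algorithm can make its intervals shrink.

Earlier analyses do not answer these questions. Vilain [1990] related plan recognition to parsing and established NP-hardness in the presence of partial ordering. Geib [2004] analysed the number of explanations, and SLIM [Mirsky and Gal, 2016] lowers the cost of maintaining them. For Hierarchical Task Networks (HTNs), the complexity of plan verification has been studied in both classical and parameterized terms [Behnke *et al.*, 2015; Brand *et al.*, 2025], without probabilities. A recent probabilistic HTN recognizer [Zhang *et al.*, 2026] also assumes a uniform choice among enabled actions, and replaces the resulting sums by single representative terms. To our knowledge, no tight relation between time and precision is known for these models.

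In this paper, we establish such a relation for the model used by DOPLAR. Suppose there are $n$ observations, at most $W\ge n$ actions are pending at any time, and an interval of width $2^{-B}$ is required. With logarithms in base 2, let

$$Q=2+\frac1n\min\Big\{W,\ \frac{B}{\lceil\log n\rceil}\Big\}.\tag{1}$$

For a library $L$ with nonempty rules of bounded length and no left recursion, time $Q^{O(n)}|L|^{O(1)}$ suffices whenever $W\le2^{n^{1/3}}$. Under the Exponential Time Hypothesis (ETH), and a mild growth condition on $W$ and $B$, deterministic time $Q^{o(n)}|L|^{O(1)}$ does not suffice. For $W=n^2$, the results read as follows.

| Required output | Optimal factor in front of a polynomial in the library size |
|---|---|
| Interval of width $1/2$ | $2^{\Theta(n)}$ |
| Interval of width $n^{-n}$ | $2^{\Theta(n)}$ |
| Interval of width $n^{-qn}$, for $2\le q\le n$ | $q^{\Theta(n)}$ |
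| Exact value, or exact comparison with $1/2$ | $n^{\Theta(n)}$ |

Under ETH, bounds are therefore cheaper than exact values, and the first $n\log n$ bits affect only the constant in the exponent. The remaining cost comes entirely from dividing by the sizes of the pending sets. Partial enumeration cannot reach this optimum in any expansion order.

Several of our tools are classical. We use dynamic programming over subsets [Held and Karp, 1962] and local series expansions in the spirit of multipole methods [Greengard and Rokhlin, 1987]. We also pack Boolean variables into larger domains, as in other superexponential lower bounds [Traxler, 2008; Lokshtanov *et al.*, 2018]. The steps specific to plan recognition are a partition of pending-set histories into few classes, and a plan that tests other plans for agreement merely by being interleaved with them.

The next section defines the model. We then examine the limits of hypothesis generation, and give algorithms for exact probabilities and for bounds. Matching lower bounds and brief remarks close the paper.

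## 2 Plan Library

We use the model of [Kabanza *et al.*, 2013] with its default interleaving distribution, and make the timing of actions explicit.

### 2.1 Syntax

**Definition 1.** *A plan library $L=\langle A,G,I,R\rangle$ has actions $A$, goals $G$, intendable goals $I\subseteq G$ and rules $R$. A rule $g\to[\beta,C]$ consists of a goal $g$, a string $\beta$ over $A\cup G$, and acyclic precedence constraints $C$ on the positions of $\beta$. Each intendable goal has a rational prior in $(0,1)$. The rules of each goal have positive rational probabilities summing to one.*

We write $|L|$ for the encoding length, including the probabilities. Throughout, we assume $1\le|\beta|\le b$ for a fixed constant $b\ge2$. We also exclude left recursion: the graph that links each goal to the symbols having no predecessor in its rules must be acyclic. Other recursion is allowed.

We write $X;Y$ for two ordered symbols and $X\parallel Y$ for two unordered ones. In a nested expression, each subexpression stands for a fresh goal with a single rule.

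### 2.2 Interpretation

Let $\sigma=\sigma_1\cdots\sigma_n$ be the observations, with $n\ge2$. Consider a finite set of partial derivation trees rooted at intendable goals. Suppose that the times $1,\dots,n$ are stamped on distinct leaves, with $t$ on a leaf labelled $\sigma_t$.

The *finishing time* $f(v)$ of a leaf is its stamp, or $\infty$ if it has none. That of an expanded goal is the largest finishing time of its children. The *release time* $r(v)$ is 0 for a root. For any other node, it is the maximum of its parent's release time and the finishing times of the siblings that must precede it.

**Definition 2.** *Such a stamped forest is a hypothesis for $\sigma$ if every tree carries a stamp, every stamped leaf $v$ has $r(v)<f(v)$, and a goal node $v$ is expanded exactly when $r(v)<n$.*

The last condition expands the trees just far enough to determine the $n$ pending sets. By induction, $r(v)<f(v)$ whenever $f(v)$ is finite. Hence a child of an expanded node shares its parent's release time if and only if it has no predecessor. Since there is no left recursion, the depth is at most $n|G|$, and the set $H$ of hypotheses is finite. We assume that it is nonempty.

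The *pending set* at step $t$ consists of the action leaves with $r(v)<t\le f(v)$. Let $S_t$ be its size, and let $\Delta_t$ be the number of action leaves released at time $t$. Then

$$S_t=E_t-t+1,\qquad\text{where }E_t=\Delta_0+\dots+\Delta_{t-1}.\tag{2}$$

Let $\pi(h)$ be the product of the priors of the roots of $h$ and the probabilities of its rule applications. Up to a constant that cancels, the weight of $h$ is $\pi(h)/\prod_tS_t(h)$. Thus

$$P(g\mid\sigma)=\frac{Z_g}{Z},\qquad Z=\sum_{h\in H}\pi(h)\prod_{t=1}^n\frac1{S_t(h)},\tag{3}$$

where $Z_g$ is the same sum over the hypotheses having a root labelled $g$.

The input includes an integer $W\ge n$ such that $S_t(h)\le W$ for all $h$ and $t$. For instance, if no plan for a single goal has more than $M$ actions, then $W=nM$ will do. Note that $\Delta_t\le S_{t+1}\le W$ for $t<n$, and that $t\le E_t\le W+n$.

## 3 Limits of Hypothesis Generation

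DOPLAR keeps the total weight $T$ of the complete hypotheses generated so far, the part $T_g$ of it that supports $g$, and an upper bound $U$ on $Z-T$. It reports the interval

$$\Big[\frac{T_g}{T+U},\ \frac{T_g+U}{T+U}\Big].$$

The width is $U/(T+U)\ge1-T/Z$. To reach width $1/2$, it must therefore generate half of the total weight.

As an example, take two intendable goals with equal priors, each having the single plan $\mathsf a;\mathsf b$, and observe $\mathsf a^{n/2}\mathsf b^{n/2}$. A hypothesis assigns a goal and a distinct $\mathsf b$ to each $\mathsf a$. There are $2^{n/2}(n/2)!$ hypotheses, all of the same weight. Width $1/2$ thus requires $n^{\Omega(n)}$ of them, whatever the expansion order and however tight $U$ is. To do better, we must sum hypotheses without listing them.

## 4 Computing Exact Probabilities Without Enumeration

The difficulty in Equation (3) is that each $S_t$ depends on all the trees. In contrast, each $\Delta_t$ with $t\ge1$ is determined at one place in one tree. We first show how to sum functions of the $\Delta_t$.

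An *anchoring* consists of times $1\le t_1<\dots<t_K=n$ and positive integers $e_1\le\dots\le e_K$. Its *class* is the set of hypotheses with $E_{t_j}=e_j$ for all $j$. With $t_0=e_0=0$, its *volume* is $V=\prod_j(1+e_j-e_{j-1})$. For a vector $\nu$ of nonnegative integers, $|\nu|$ denotes the sum of its entries. We take $0^0=1$.

**Lemma 1.** *Given an anchoring and $\nu=(\nu_0,\dots,\nu_{n-1})$, the sum of $\pi(h)\prod_t\Delta_t(h)^{\nu_t}$ over the class can be computed exactly in time $2^{O(n)}\big(|L|\,W\,V\,(1+|\nu|)\big)^{O(1)}$. The same holds for the sum over the members of the class having a root labelled $g$.*

*Proof.* We work with rational polynomials in $\xi_1,\dots,\xi_K$, discarding powers of $\xi_j$ above $e_j-e_{j-1}$. Such a polynomial has $V$ coefficients. For $t_{j-1}\le t<t_j$, let $\phi_t(x)=x^{\nu_t}\xi_j^{\,x}$ if $0\le x\le W$, and $\phi_t(x)=0$ otherwise. The required number is the coefficient of $\prod_j\xi_j^{\,e_j-e_{j-1}}$ in

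$$\sum_{h\in H}\pi(h)\prod_{t=0}^{n-1}\phi_t(\Delta_t(h)).\tag{4}$$

We first split each term into local factors. If $r(v)<n$, let $m(v)$ be the number of action leaves in the subtree of $v$ that are released at time $r(v)$. Otherwise, let $m(v)=0$. In a hypothesis, $m(v)\le W$. For an expanded node, $m(v)$ is the sum of $m$ over its children without predecessors. Also, $\Delta_0$ is the sum of $m$ over the roots.

Fix $1\le t<n$. The nodes finishing at $t$ form an upward path from the leaf stamped $t$. Let $u$ be the top of this path. Given a leaf released at $t$, let $w$ be its highest ancestor released at $t$, possibly the leaf itself. Then $w$ has a preceding sibling that finishes at $t$. Their parent finishes no earlier than $f(w)>t$, so this sibling is $u$. Hence $\Delta_t$ is the sum of $m(w)$ over the siblings $w$ of $u$ released at $t$. If $u$ is a root, then $\Delta_t=0$.

A term of (4) is therefore the product of the following factors.

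(a) Each expanded node $v$ contributes its rule probability. For each child $u$ with $f(u)<\min\{f(v),n\}$, it also contributes $\phi_{f(u)}\big(\sum_wm(w)\big)$, where $w$ ranges over its children released at $f(u)$.

(b) Each root $v$ contributes its prior, and also $\phi_{f(v)}(0)$ if $f(v)<n$.

(c) The forest contributes $\phi_0$ of the sum of $m$ over its roots.

The *signature* of a subtree consists of its set $Y$ of stamps, together with the label and the values $r$, $f$ and $m\le W$ of its root. Here $f$ is either $\max Y$ or $\infty$. For each signature, we tabulate the sum of the products of the factors (a) over the subtrees that have this signature and satisfy the last two conditions of Definition 2.

Entries for actions, and for goals with $r\ge n$, are immediate. For any other entry, we enumerate a rule, a distribution of $Y$ among its children, and the values $f$ and $m$ of each child. This makes at most $|R|\,b^n(2W+2)^b$ choices. Each choice determines the children's release times, the parent's $f$ and $m$, and the factor (a). For the choices that match the signature, we add up this factor times the children's entries. The recursion is well founded, because each child either is released later than its parent or follows it in the acyclic graph of Section 2.1.

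Next we tabulate forests by their set of stamps and the sum of $m$ over their roots. The recurrence removes the tree containing the smallest stamp and multiplies by its factor (b), so each forest is counted once. Applying (c) gives (4). In total, we use $2^{O(n)}(|L|W)^{O(1)}$ operations on polynomials.

It remains to bound the lengths of the numbers. A subtree with a nonzero contribution has at most $W$ action leaves released at each time below $n$. Each of its expanded nodes is at most $|G|$ steps above such a leaf, so it has at most $nW|G|$ expanded nodes. A forest has at most $n$ trees. Thus every coefficient is a sum of at most $2^{(|L|W)^{O(1)}}$ terms, each a product of polynomially many input probabilities and an integer at most $W^{|\nu|}$. Over a suitable power of the common denominator of the probabilities, it has length polynomial in $|L|$, $W$ and $|\nu|$.

For the last assertion, repeat the computation with $g$ removed from $I$, and subtract. ∎

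**Theorem 1.** *The probability $P(g\mid\sigma)$ can be computed exactly in time $(2+W/n)^{O(n)}|L|^{O(1)}$.*

*Proof.* Anchor every time, and enumerate the nondecreasing sequences with $t\le e_t\le W+n$. There are at most $\binom{W+2n}{n}\le(3(2+W/n))^n$ of them. Each has volume at most $(2+W/n)^n$, by the inequality of arithmetic and geometric means. Their classes partition $H$, and $\prod_t1/S_t$ is a known constant on each class. Lemma 1 with $\nu=0$ therefore gives $Z$ and $Z_g$. ∎

If the factors $1/S_t$ were dropped from (3), a single anchor at time $n$ would suffice. Exact computation would then take time $2^{O(n)}(|L|W)^{O(1)}$.

## 5 Computing Goal-Probability Bounds

For bounds, it is enough that each $S_t$ be nearly constant on a class. Because $E_t$ never decreases, few anchors are needed to ensure this.

**Theorem 2.** *For every integer $B\ge1$, a rational interval of width at most $2^{-B}$ containing $P(g\mid\sigma)$ can be computed deterministically in time*

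$$2^{O(n^{1/3}\log^2W)}\Big(2+\frac{B}{n\log n}\Big)^{O(n)}|L|^{O(1)}.$$

*Together with Theorem 1, this gives time $Q^{O(n)}|L|^{O(1)}$ whenever $W\le2^{n^{1/3}}$.*

*Proof.* Let $\theta=\lceil n^{1/3}\rceil$ and $\rho=1/(4\theta)$. Divide the positive integers into *levels*. The low levels are the singletons $\{1\},\dots,\{2n\}$. The high levels are the sets of integers in $\big(2n(1+\rho)^i,\,2n(1+\rho)^{i+1}\big]$, for $i\ge0$. Only $\Lambda=O(n^{1/3}\log W)$ high levels meet $[1,W+n]$.

Consider a nondecreasing integer sequence $E_1,\dots,E_n$ with $t\le E_t\le W+n$. The times it spends in any one level form an interval. Anchor the first and last time of each such interval to the values of the sequence, and call the result a *canonical* anchoring. Any nondecreasing sequence that agrees with these anchors is in the same level as $E$ at every time, and so has the same canonical anchoring. The canonical classes therefore partition $H$.

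There are at most $2^n$ choices for the anchored times, $\binom{3n}{n}$ for the low values, and $(W+n+1)^{2\Lambda}$ for the high values. To test whether a candidate is canonical, give each unanchored time the value of the next anchor and examine the resulting sequence. Since $1+x\le2^x$ for integers $x\ge0$, the low anchors contribute at most $2^{2n}$ to the volume. The high anchors contribute at most $(W+n+1)^{2\Lambda}$. Hence the enumeration time and all volumes are at most

$$2^{O(n+n^{1/3}\log^2W)}.\tag{5}$$

Now fix a canonical class. Let $\bar E_t$ be the value of the first anchor at or after $t$, and put

$$s_t=\bar E_t-t+1,\qquad u_t=\frac{\bar E_t-E_t}{s_t}.$$

Each $u_t$ is an affine function of $\Delta=(\Delta_0,\dots,\Delta_{n-1})$, and $S_t=s_t(1-u_t)$. On the class, $E_t\le\bar E_t$ and both lie in the same level. If that level is low, then $u_t=0$. If it is high, then $\bar E_t-E_t\le\rho\bar E_t$ and $s_t\ge\bar E_t/2$. In both cases, $0\le u_t\le1/(2\theta)$.

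Expanding the geometric series gives

$$\prod_t\frac1{S_t}=\Big(\prod_t\frac1{s_t}\Big)\sum_{\nu\in\mathbb N^n}u^\nu,\qquad\text{with}\qquad\sum_{|\nu|>D}u^\nu\le\theta^{-D}\prod_t\frac1{1-\theta u_t}\le2^n\theta^{-D}.$$

Let $\eta=2^{-B-1}$, and let $D$ be the least integer with $2^n\theta^{-D}\le\eta$. Then $D\le1+3(n+B+1)/\log n$. Keeping the terms with $|\nu|\le D$ gives a polynomial $p(\Delta)$ of degree at most $D$. The retained part of the series is at least 1, so throughout the class

$$p(\Delta)\le\prod_t\frac1{S_t}\le(1+\eta)\,p(\Delta).\tag{6}$$

The number of monomials of degree at most $D$ is

$$\binom{n+D}{n}\le\big(3(1+D/n)\big)^n=\Big(2+\frac B{n\log n}\Big)^{O(n)}.\tag{7}$$

We can expand $p$ into monomials in time polynomial in this number and $\log W$. Applying Lemma 1 to each monomial sums $\pi(h)\,p(\Delta(h))$ exactly over the class.

Adding over all classes yields a number $\tilde Z$, and restricting to the hypotheses with a root $g$ yields $\tilde Z_g\le\tilde Z$. By (6),

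$$\frac{\tilde Z_g}{(1+\eta)\tilde Z}\ \le\ P(g\mid\sigma)\ \le\ \frac{(1+\eta)\tilde Z_g}{\tilde Z}.$$

This interval has width at most $2\eta=2^{-B}$. The running time follows from (5), (7) and Lemma 1. ∎

Running the algorithm for $B=1,2,4,\dots$ gives an anytime recognizer. For $W\le2^{n^{1/3}}$, it settles a threshold query in time $2^{O(n)}|L|^{O(1)}$, provided the probability is at least $n^{-n}$ away from the threshold.

## 6 Matching Lower Bounds

By the sparsification lemma [Impagliazzo *et al.*, 2001], ETH implies that there is a constant $\gamma>0$ such that no deterministic algorithm decides the satisfiability of 3-CNF formulas with $N$ clauses in time $O(2^{\gamma N})$. We reduce from this problem.

Call a library *simple* if it is nonrecursive, every rule has at most two symbols, every goal has at most two rules, and rules are chosen uniformly. Both reductions below produce simple libraries.

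### 6.1 Wide Intervals

The first reduction is a routine covering construction. It needs a constant number of observations per clause.

**Lemma 2.** *For all sufficiently large $n$, a formula with $N\le n/4$ clauses can be transformed in time $n^{O(1)}$ into a simple library, a goal $g_1$ and $n$ observations, with pending sets of size at most $n$. The probability $P(g_1\mid\sigma)$ is $0$ if the formula is unsatisfiable, and at least $1-2^{-n}$ otherwise.*

*Proof.* Add unused variables until there are $n-N$, and let $\sigma=\mathsf v_1\cdots\mathsf v_{n-N}\,\mathsf c_1\cdots\mathsf c_N$. The action $\mathsf{idle}$ does not occur in $\sigma$.

For each literal $\lambda$ and each $j\le N$, include the rule $X_{\lambda,j}\to X_{\lambda,j+1}$. If $\lambda$ occurs in clause $j$, also include $X_{\lambda,j}\to\mathsf c_j;X_{\lambda,j+1}$. Let $X_{\lambda,N+1}\to\mathsf{idle}$. Variable $i$ has an intendable goal $g_i$ with prior $1/2$ and a rule $g_i\to\mathsf v_i;X_{\lambda,1}$ for each of its two literals. One further intendable goal $g_0$ has prior $2^{-n^3}$ and the single totally ordered plan $\sigma$. It ensures that $H$ is nonempty.

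Each tree has at most one pending action, so $S_t\le n$. Every hypothesis contains exactly one of $g_0$ and $g_1$, since both start with $\mathsf v_1$. A hypothesis containing $g_1$ has one tree per variable, and the chosen literals must explain every clause action. Such a hypothesis exists exactly when the formula is satisfiable.

A hypothesis has at most $n$ trees of $O(n)$ nodes each, and there are $2^{O(n^2)}$ hypotheses. Each one containing $g_1$ has weight at least $2^{-O(n^2)}$, while each one containing $g_0$ has weight at most $2^{-n^3}$. The claim follows. ∎

### 6.2 Narrow Intervals

To go beyond $2^{\Omega(n)}$, each observation must account for many clauses. Our plans will express numbers by releasing actions that stay pending. An additional plan, the *probe*, perturbs the size of the pending set. It is designed so that hypotheses in which the numbers disagree give equal support to two competing goals.

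**Lemma 3.** *Let $n\ge20$, $q=2^\ell\ge2$, $J=\lfloor(n-1)/4\rfloor$ and $W_0=2qn$. Given a formula with $N\le J\ell/6$ clauses, one can in time $q^{O(\sqrt n)}$ either find that it is unsatisfiable, or construct a simple library, a goal $g_+$ and $n$ observations, with pending sets of size at most $W_0$, such that*

$$P(g_+\mid\sigma)=\tfrac12\ \text{ if the formula is unsatisfiable,}\qquad P(g_+\mid\sigma)>\tfrac12+W_0^{-W_0}\ \text{ otherwise.}$$

*Proof.* We proceed in five steps.

*(a) Equality tests.* Split the clauses into $k=\lfloor\sqrt J\rfloor\ge2$ groups of at most $\lceil N/k\rceil$ clauses. Let $\mathcal A_i$ list the assignments to the variables of group $i$ that satisfy its clauses. The lists take time $q^{O(\sqrt n)}$ to compute, and $\prod_i|\mathcal A_i|\le2^{3N}$. If a list is empty, the formula is unsatisfiable and we stop.

For each variable, order the groups containing it and compare its values in consecutive groups. There are at most $3N$ comparisons. For each pair of groups, pack its comparisons into tests of at most $\ell$ bits, using one empty test if there are none. This makes at most $3N/\ell+\binom k2\le J$ tests. Add empty tests between groups 1 and 2 until there are exactly $J$.

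Test $j$ compares a number $x_j$, determined by the assignment of its first group, with a number $y_j$, determined by that of its second group. Both lie in $\{0,\dots,q-1\}$, and both are 0 for an empty test. The formula is satisfiable exactly when some $\alpha\in\prod_i\mathcal A_i$ has $x_j=y_j$ for all $j$. Put

$$\varepsilon_j(\alpha)=\sum_{i\le j}(x_i-y_i).$$

*(b) A rational filter.* Let $\mu_j=k+1+j(q+1)+2q(j-1)$, and define

$$F_j(x)=(2q-2)!\ \frac{\prod_{v=1}^{q-1}(v^2-x^2)}{\prod_{z=1}^{2q-1}(\mu_j+x+z)}.$$

The numerator has smaller degree than the denominator. Taking residues at $x=-\mu_j-z$ gives

$$F_j(x)=\sum_{z=1}^{2q-1}\frac{w_{j,z}}{\mu_j+x+z},\qquad w_{j,z}=(-1)^{z-1}\binom{2q-2}{z-1}\prod_{v=1}^{q-1}\big(v^2-(\mu_j+z)^2\big).\tag{8}$$

Since $q<\mu_j+z\le W_0$, the $w_{j,z}$ are nonzero integers, and

$$\sum_z|w_{j,z}|\le(2W_0)^{2q},\qquad F_j(0)\ge W_0^{-2q}.\tag{9}$$

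Moreover, $F_j$ vanishes at every integer $x$ with $0<|x|<q$.

*(c) The library.* The observations are

$$\sigma=\mathsf a_1\mathsf b_1\mathsf c_1\mathsf d_1\ \cdots\ \mathsf a_J\mathsf b_J\mathsf c_J\mathsf d_J\ \mathsf{end}^{\,n-4J}.$$

Again, $\mathsf{idle}$ is never observed. Let $\mathit{Idle}_1\to\mathsf{idle}$ and $\mathit{Idle}_x\to\mathit{Idle}_{x-1}\parallel\mathsf{idle}$ for $2\le x<2q$. The expression

$$\mathrm{step}(\mathsf a,x,Y)=\mathsf a\,;\,(\mathit{Idle}_x\parallel Y)$$

executes $\mathsf a$, adds $x$ idle actions to the pending set, and continues with $Y$.

We also need a *choice* among expressions $Y_i$ with positive integer weights $w_i$. Take the least $p$ with $2^p>\sum_iw_i$, and give the remaining weight to the alternative $\mathsf{idle}$. Write all weights in binary, and give each set bit of value $2^a$ a leaf at depth $p-a$. These depths satisfy Kraft's equality, so the leaves fit into a full binary tree. Make each interior node a goal with two equally likely rules of length one. The total probability of reaching $Y_i$ is then $w_i/2^p$. The size of the tree is polynomial in $p$ and the number of alternatives.

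For each group $i$, an intendable goal $g_i$ makes a choice among the assignments in $\mathcal A_i$, with unit weights. The chosen assignment leads to a nested chain of steps, one for each test involving the group, in increasing order. The step for test $j$ is $\mathrm{step}(\mathsf a_j,x_j+1,\cdot)$ in its first group and $\mathrm{step}(\mathsf b_j,q-y_j,\cdot)$ in its second group. The chain ends with $\mathsf{idle}$.

The probe has goals $X_j^s$ for $s\in\{+,-\}$. For $j\le J$, the goal $X_j^s$ makes a choice among $z=1,\dots,2q-1$, with weights $|w_{j,z}|$. Alternative $z$ is

$$\mathrm{step}\Big(\mathsf c_j,\ z,\ \mathrm{step}\big(\mathsf d_j,\ 2q-z,\ X_{j+1}^{\,s\cdot\operatorname{sgn}w_{j,z}}\big)\Big).$$

The goal $X_{J+1}^+$ derives $n-4J\ge1$ ordered copies of $\mathsf{end}$, whereas $X_{J+1}^-\to\mathsf{idle}$. The goals $g_+=X_1^+$ and $g_-=X_1^-$ are intendable. All priors are $1/2$. The library is simple and can be built in time $q^{O(\sqrt n)}$.

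*(d) The hypotheses.* A tree rooted at $g_i$ must begin with the first action of that group's chain. This action occurs once in $\sigma$, and no other intendable goal derives any of the group's observed actions. Every hypothesis thus has exactly one such tree, which executes all of the group's observed actions. Likewise, it has exactly one probe tree, which executes all the $\mathsf c_j$, the $\mathsf d_j$ and the copies of $\mathsf{end}$. In particular, no choice takes its $\mathsf{idle}$ alternative.

Up to the paths taken in the choice trees, hypotheses therefore correspond to the pairs $(\alpha,z)$ with $\alpha\in\prod_i\mathcal A_i$ and $z\in\{1,\dots,2q-1\}^J$, and every pair occurs. The probe must reach $X^+_{J+1}$. Its root is therefore $g_+$ when $\prod_jw_{j,z_j}>0$, and $g_-$ otherwise.

At each step, each of the $k+1$ trees has exactly one pending action outside its $\mathit{Idle}$ blocks. Each test releases at most $4q$ actions in such blocks, so $S_t\le k+1+4qJ\le W_0$. When $\mathsf d_j$ is selected, the pending set has size

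$$k+1+\sum_{i\le j}(q+1+x_i-y_i)+2q(j-1)+z_j=\mu_j+\varepsilon_j(\alpha)+z_j.$$

At every other step, its size is independent of $z$, because $\mathsf c_j$ and $\mathsf d_j$ together always release $2q$ idle actions. Let $\omega(\alpha)\in[W_0^{-n},1]$ be the product of $1/S_t$ over those other steps. For a constant $\kappa>0$ independent of $\alpha$ and $z$, the total weight of the pair $(\alpha,z)$ is

$$\kappa\,\omega(\alpha)\prod_{j=1}^J\frac{|w_{j,z_j}|}{\mu_j+\varepsilon_j(\alpha)+z_j}.$$

*(e) The probability.* Summing with signs and using (8), we obtain

$$Z_{g_+}-Z_{g_-}=\kappa\sum_\alpha\omega(\alpha)\prod_{j=1}^JF_j(\varepsilon_j(\alpha)),\qquad Z_{g_+}+Z_{g_-}=Z.\tag{10}$$

No $F_j$ is evaluated at a pole, since the denominators are sizes of nonempty pending sets. If $\alpha$ fails a test and $j$ is the first one it fails, then $0<|\varepsilon_j(\alpha)|<q$, so its term vanishes. An unsatisfiable formula thus gives $P(g_+\mid\sigma)=1/2$.

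If $\alpha$ passes every test, then by (9) it contributes at least $\kappa W_0^{-n-2qJ}$ to the difference in (10). Also by (9), $Z\le\kappa\,2^{3N}(2W_0)^{2qJ}$. For a satisfiable formula, the gap $P(g_+\mid\sigma)-\frac12=(Z_{g_+}-Z_{g_-})/(2Z)$ is therefore positive, and the logarithm of its reciprocal is at most

$$(1+3N)+n\log W_0+2qJ+4qJ\log W_0.$$

We have $3N\le n\ell/8$, $4J\le n$, $q\ge2$ and $\log W_0\ge\ell+4$. The four summands are thus at most $\frac18$, $\frac12$, $\frac18$ and $1$ times $qn\log W_0$, respectively. Their sum is less than $2qn\log W_0=W_0\log W_0$. ∎

### 6.3 The Trade-off

**Theorem 3.** *Under ETH, there is a constant $\delta>0$ with the following property. Let $W(n)\ge n$ and $B(n)\ge1$ be integer functions computable in time $n^{O(1)}$. Define $Q(n)$ by (1), and suppose that $Q(n+1)\le Q(n)^2$ for all large $n$. Then, for every constant $c$, no deterministic algorithm running in time $O(Q(n)^{\delta n}|L|^c)$ encloses $P(g\mid\sigma)$ in an interval of width at most $2^{-B(n)}$ on all instances with a simple library and pending sets of size at most $W(n)$. The same lower bound holds for deciding whether $P(g\mid\sigma)>1/2$.*

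*Proof.* Take a formula with a large number $N$ of clauses. Let $n\ge2$ be the least integer with $n\lfloor\log Q(n)\rfloor\ge210N$. Then $n\le210N$, and $n$ tends to infinity with $N$. By minimality and the growth condition,

$$n\log Q(n)\le8(n-1)\lfloor\log Q(n-1)\rfloor<1680N.\tag{11}$$

If $Q(n)<18$, then $n\ge4N$ and we apply Lemma 2. An enclosing interval of width at most $1/2$ contains 0 exactly when the formula is unsatisfiable.

If $Q(n)\ge18$, let $q=2^\ell$ be the largest power of two with $4q^2\le Q(n)-2$. Then $q\ge2$ and $Q(n)<16q^2+2\le q^7$. It follows that $N\le n\ell/30\le J\ell/6$, since $J\ge n/5$ for $n\ge20$. We may therefore apply Lemma 3. By (1),

$$W_0\le4q^2n\le W(n),\qquad W_0\log W_0\le2qn(\ell+2)\log n\le4q^2n\log n\le B(n).$$

An enclosing interval of width at most $2^{-B(n)}$ thus contains $1/2$ exactly when the formula is unsatisfiable.

In both cases, the probability exceeds $1/2$ exactly when the formula is satisfiable, so a threshold test also suffices. The construction time and the library size are $2^{o(N)}$. In the second case, this holds because (11) gives $q^{O(\sqrt n)}=2^{O(N/\sqrt n)}$. The supposed algorithm would therefore decide satisfiability in time $2^{1680\delta N+o(N)}$. For $\delta=\gamma/2000$, this contradicts ETH. ∎

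Taking $B=W\lceil\log n\rceil$ gives $Q=2+W/n$. Under the same conditions, Theorem 1 is therefore also optimal up to the constant in the exponent. Taking $W=n^2$ in Theorems 1 to 3 gives the table in the introduction.

## 7 Conclusion

We have determined, under ETH and up to the constant in the exponent, the worst-case cost of goal-probability bounds for the libraries of Section 2 when $n\le W\le2^{n^{1/3}}$. The result also separates DOPLAR's two stopping criteria. With $W=n^2$, any error tolerance down to $n^{-n}$ can be met in single-exponential time, while a threshold test without a margin has the same $n^{\Theta(n)}$ cost as exact computation.

The analysis is asymptotic, and we make no claim that our algorithms are faster than DOPLAR on short observation sequences. The lower bounds use worst-case observations. The libraries of Lemma 3 have size $q^{O(\sqrt n)}$, which is negligible beside $q^{\delta n}$ but can be superpolynomial in $n$. It remains open whether the superexponential bound persists for libraries of size polynomial in $n$, and what the best constants in the exponents are.
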